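# Tight Space Bounds for Detecting Superspreaders

Claude

*Autonomous unpublished manuscript*

## Abstract

A superspreader is a source that contacts at least $k$ distinct destinations. Venkataraman, Song, Gibbons and Blum showed how to separate such sources from those with at most $k/b$ destinations, with error probability $\delta$ per source. On $N$ packets their algorithm uses an expected $O\big(\frac Nk\frac{b^2}{(b-1)^2}\log\frac1\delta\big)$ *words*. We show that, for $n$ addresses, the optimal number of *bits* is

$$\Theta\Big(\frac Nk\Big(\log n+\frac{b}{(b-1)^2}\log\frac1\delta\Big)\Big).$$

If $N$ bounds only the number of distinct source-destination pairs, the optimum has $b^2$ in place of the numerator $b$. As in their work, hash functions are ideal. Both results hold whenever their sampling rate is at most one, provided that $\delta\le1/10$, $1<b\le k$, $N\ge66k$ and $n\ge\max\{N,(N/k)^2\}$.

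The two meanings of $N$ differ sharply when superspreaders are rare. For $N$ packets, $b\ge16$ and $\delta\ge1/n$, an expected $O(1+\frac N{kb}\log\frac1\delta)$ words suffice in addition to the output. For $N$ distinct pairs, $\Omega(\frac Nk\log\frac1\delta)$ bits are needed even on traffic in which no source has two destinations.

## 1 Introduction

A host that scans a network or spreads a worm contacts many different destinations in a short time. Counting packets does not expose it, because an ordinary host may send far more packets to a single destination. A monitor on a fast link must therefore count *distinct* destinations, without the memory to record every flow.

Venkataraman, Song, Gibbons and Blum [21] formalized this as the superspreader problem. Their one-level filtering algorithm stores a random sample of the distinct pairs. They noted that the answer may contain about $N/k$ addresses, which for constant $b$ leaves a gap of $\log(1/\delta)$ between their upper and lower bounds. They also asked whether a monitor can avoid spending memory on the many innocent sources. Their two-level filter does so in experiments, but has the same asymptotic bound.

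This paper determines the memory that the problem requires. The answer depends on whether $N$ counts packets (the *packet model*) or distinct pairs (the *flow model*), although one-level filtering has the same guarantee in both. Our contributions are as follows.

- We give algorithms that attain the two bounds in the abstract with worst-case memory and constant expected amortized time per packet. Each sampled pair costs $O(1)$ bits, and only $O(N/k)$ addresses are stored. In the packet model, the cost of a small $\delta$ falls by a further factor of $b$.

- We prove matching lower bounds under the conditions in the abstract (Theorem 2.1). Apart from the term for writing down addresses, they hold on traffic with no superspreader at all. The main tool is a bound on the evidence that a small memory can collect from one round of repeated traffic.

- In the packet model, for $b\ge16$ and $\delta\ge1/n$, we give an algorithm whose expected memory, apart from the output, is $O(1+\frac N{kb}\log\frac1\delta)$ words. At $b=k$ this replaces $N/k$ by $N/k^2$. Our lower bound excludes such a saving in the flow model.

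- We extend the flow-model upper bound to explicit hash functions whose seeds count as memory. Separately, we extend it to distributed monitors with a threshold relative to an unknown number of flows.

If $b$ and $\delta$ are both constants, one-level filtering is already optimal on worst-case traffic. We have not tuned constants, and we report no experiments.

Section 2 states the problem and the main theorem and reviews earlier work. Sections 3, 4 and 5 describe the algorithms, lower bounds and extensions, and Section 6 concludes. The appendices contain the proofs.

## 2 Problem Definition and Previous Approaches

### 2.1 Problem Definition

A stream is a sequence of packets $(s,d)\in[n]\times[n]$, fixed independently of the algorithm's randomness. The *degree* $\deg(s)$ is the number of distinct destinations of source $s$. A source is *heavy* if $\deg(s)\ge k$ and *light* if $\deg(s)\le k/b$. In the packet model a stream has at most $N$ packets. In the flow model it has at most $N$ distinct pairs and any length.

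An algorithm must produce a list of sources from its final memory state. Each heavy source must be listed with probability at least $1-\delta$, and each light source with probability at most $\delta$. With probability at least $1-\delta$, the list must contain only sources that occur in the stream. The algorithms of [21] always meet this last condition, and we use it only for the $\log n$ term of the lower bound.

Memory is the length of the nonempty bit string kept between packets. An algorithm may toss coins and, except in Section 5.1, has free access to ideal random hash functions. Throughout, $k$ and $N$ are integers with $2\le k\le N\le n^2$, and $1<b\le k$ and $0<\delta\le1/10$.

| Symbol | Meaning |
|---|---|
| $K=N/k$ | Bound on the number of heavy sources |
| $L=\ln(1/\delta)$ | Confidence parameter |
| $\varepsilon=1-1/b$ | Relative gap between heavy and light |
| $u=\lfloor k/b\rfloor$ | Largest degree of a light source |
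| $h$ | Number of sources that are not light |

**Table 1. Notation.**

One-level filtering samples at a rate of at least $L/(\varepsilon^2k)$. Its rate can therefore be at most one only if

$$L\le\varepsilon^2k.\tag{1}$$

**Theorem 2.1.** *Assume (1), $N\ge66k$ and $n\ge\max\{N,K^2\}$. Up to absolute constant factors, the optimal memory in bits is*

$$K\log n+\frac{KL}{\varepsilon^2}\quad\text{in the flow model},\qquad K\log n+\frac{KL}{b\,\varepsilon^2}\quad\text{in the packet model}.$$

*The upper bounds hold in the worst case. The lower bounds hold even for expected memory.*

This follows from Theorems B.1, C.2 and D.1.

### 2.2 Related Work and Previous Approaches

A single distinct count is well understood. Building on Kane, Nelson and Woodruff [12], Błasiok [4] achieved $O(\varepsilon^{-2}L+\log n)$ bits for relative error $\varepsilon$. The first term is necessary by a result of Jayram and Woodruff [11]. Karayel [13] attained the same bound with a mergeable sketch.

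**Previous Approaches:** There are four main ways to handle many sources.

- *Approach 1: store a sample of pairs.* This takes $O(KL\varepsilon^{-2}\log n)$ bits [21, Theorem B.1]. Locher [15] gave sampling and sketching algorithms for relative thresholds. He showed that, depending on the accuracy required, they are optimal up to logarithmic factors.

- *Approach 2: give each cached source a distinct counter.* This appears in [21] and in the weighted sampling of Afek et al. [1]. In the packet model, a Misra–Gries summary [17] with Błasiok's counters takes $O((K/\varepsilon)(\varepsilon^{-2}L+\log n))$ bits. Our lower bound shows that this is optimal for constant $b$. It loses a factor $1/\varepsilon$ as $b\to1$ and gains nothing as $b$ grows.

- *Approach 3: hash sources to distinct counters.* Examples are the multigraph sketches of Cormode and Muthukrishnan [7] and SpreadSketch [19]. Keeping the collision error below $\varepsilon k$ takes about $K/\varepsilon$ counters per row, so the dependence on $1/\varepsilon$ is again cubic.

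- *Approach 4: share cells and subtract the noise.* This is the idea of virtual bitmaps [24], Count-HLL [20] and randomized error removal [23]. Relatedly, Wang [22] removes duplicates before passing sources to ordinary counters. Section 3.1 is assembled from these ideas. Its contribution is a worst-case guarantee of optimal order.

**Other Related Work:** Our lower bound for $b$ near 1 is a direct-sum version of the bound in [11]; see also [18]. We prove it by the method of Hadar, Liu, Polyanskiy and Shayevitz [10]. Large approximation factors were studied by Li et al. [14] for streams with deletions and by Chakrabarti and Kale [6] for deterministic algorithms. Our repeated-round instance is related to the equal-versus-distinct problem of [6], and its analysis uses the conditioning device of Bar-Yossef et al. [3]. We know of no earlier bounds for superspreaders that are tight jointly in $N/k$, $b$ and $\delta$.

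## 3 Algorithms for Finding Superspreaders

### 3.1 Shared-Bitmap Algorithm

A sampled pair need not be stored. It can instead set one bit, at a position determined by its source. Other sources may set the same bit, but they are equally likely to set the neighboring one. Comparing the two positions removes their effect in expectation.

To recover addresses, note that each bit changes at most once. The sequence of sources that cause changes is therefore short, and a heavy source is likely to be frequent in it.

**Algorithm Description:** Fix $p\in[\frac1{2k},\frac1k]$ and an integer $w\in[5K,10K]$. Put

$$m=\lceil800\,\varepsilon^{-2}\ln(2/\delta)\rceil,\qquad\theta=\tfrac12\big((1-p)^{k}+(1-p)^{k/b}\big).$$

Keep an $m\times w$ bit table, initially zero, and a Misra–Gries summary with $4w$ counters (Fact A.2). By hashing, row $i$ samples each distinct pair with probability $p$ and assigns each source a uniform column $g_i(s)\in\mathbb Z_w$. All these choices are independent.

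- *On packet $(s,d)$:* for each row $i$ that samples $(s,d)$, set cell $(i,g_i(s))$ to 1. Each time a cell changes, insert $s$ into the summary.
- *At the end:* for each $s$ in the summary, let $Z(s)$ count the zeros among the cells $(i,g_i(s))$, and let $Z'(s)$ count those among the cells $(i,g_i(s)+1)$. Report $s$ if $Z(s)\le\theta Z'(s)$.

**Analysis:** The algorithm is correct in the flow model and uses $O(K\log n+KL/\varepsilon^2)$ bits (Theorem B.1).

**Example:** Take $b=2$ and $\delta=n^{-2}$, so that all sources are treated correctly at once with probability $1-1/n$. We use $O(K)$ words, where the bound of [21] is $O(K\log n)$ words.

### 3.2 Staged Algorithm

When $b$ is large, a heavy source has enough destinations to exceed the light threshold about $b$ times in succession. We can then run tests one after another in the same memory.

**Algorithm Description:** Let $b\ge64$, $\tau=\lfloor b/64\rfloor$ and $r=\max\{23,\lceil16\ln(2/\delta)/\tau\rceil\}$. By hashing, each destination *marks* each element of $[\tau]\times[r]$ independently with probability $1/(4u)$.

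A *tester* consists of a stage number, initially 1, and $r$ bits, initially zero. In stage $t$, an arriving destination sets every bit $i$ for which it marks $(t,i)$. Once at least $r/2$ bits are set, the stage finishes and the bits are cleared. The tester accepts when $\tau$ stages have finished.

Run a Misra–Gries summary with $\lceil2K\rceil$ counters on the sources of all packets. A source receives a fresh tester on admission and loses it on eviction. The tester sees that source's destinations, starting with the admitting packet. At the end, report the sources whose testers have accepted.

**Analysis:** The algorithm is correct in the packet model and uses $O(K\log n+KL/b)$ bits (Theorem C.2).

### 3.3 Probing Algorithm

Both algorithms above reserve room for $\Theta(K)$ addresses, which is wasteful when few sources will be reported. If we cut the stream into about $b/16$ epochs, at least half of a heavy source's first contacts are followed by many more in the same epoch. It is enough to catch one such packet and watch its source until the epoch ends. This is a short-lived form of sample-and-hold [8], in the spirit of pick-and-drop sampling [5].

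**Algorithm Description:** Let $b\ge16$. Cut the stream into epochs of $\lceil N/\lfloor b/16\rfloor\rceil$ packets. A *probe* is a tester with one stage and $r'=\lceil8\ln(2n/\delta)\rceil$ bits. All probes use the same marks.

- On packet $(s,d)$, toss a fresh coin with success probability $\pi=\min\{1,2\ln(2/\delta)/k\}$. On success, open a probe for $s$ unless one is open.
- If $s$ has a probe, give it $d$. If the probe accepts, add $s$ to the output set.
- At the end of each epoch, discard all probes.

**Analysis:** The algorithm is correct in the packet model. Its expected memory is $O((1+KL/b)\log(n/\delta)+h\log n)$ bits, and it need not know $h$ (Theorem C.3).

**Example:** Let $N=10^9$, $k=10^4$, $b=10^3$, $\delta=0.05$ and $n=2^{32}$. The expected number of open probes is always below 12,000, and each holds an address and 207 bits. If the packets are distinct, one-level filtering with the parameters of its theorem stores about 2.4 million pairs.

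## 4 Lower Bounds

Three arguments make up Theorem D.1. The $K\log n$ term is the cost of naming the heavy sources. For $b$ near 1, we encode a Hamming distance in the degree of a source and obtain $\Omega(KL/\varepsilon^2)$.

For large $b$, splitting the stream into two parts does not help, since one part alone would reveal that a heavy source is not light. We therefore use $T$ rounds. Each of $J$ sources has a few hidden destinations, and contacts a random half of them in every round. In the alternative scenario, one source sometimes substitutes a fresh destination.

We show that one round gives an $S$-bit algorithm only $O(S/J)$ relative entropy between the scenarios, on average over the exceptional source. Error $\delta$ requires a total of $\Omega(L)$, so $S=\Omega(JL/T)$. The packet model allows $J\approx K$ and $T\approx b$. The flow model allows $J\approx N$ and $T\approx k$, because repetitions are free.

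Under the assumptions of Theorem 2.1, this answers the question about innocent sources. In the flow model, they alone force $\Omega(KL)$ bits for every $b$. In the packet model, for $b\ge16$ and $h\le K/2$, probing is optimal up to a factor $O(\log(n/\delta))$.

## 5 Extensions

### 5.1 Superspreaders with Explicit Hash Functions

The analysis of the shared bitmap uses only events stating that certain cells are not hit. Such events can be handled by pseudorandom generators for combinatorial rectangles. Choosing seeds by an expander walk, as in [4], gives $O(K\log n+KL/\varepsilon^2)$ bits including all hash functions (Theorem E.1). We do not claim constant time for this version.

### 5.2 Distributed Superspreaders with a Relative Threshold

Suppose that the number $F$ of distinct pairs is unknown and the threshold is $\phi F$, as in [1, 15]. Following the offset representation of [12], each cell can store a sampling level relative to a common base. With ideal hashing, this gives a mergeable sketch of $O(\phi^{-1}(\log n+L/\varepsilon^2))$ bits (Theorem E.2). Monitors with overlapping traffic can combine their sketches. Decoding this version scans all $n$ addresses.

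## 6 Conclusion

Under the conditions of Theorem 2.1, the memory needed to find superspreaders is now known up to constant factors in both models. When superspreaders are rare, a bound on packets can save a factor of nearly $b$ over a bound on flows. We leave open the logarithmic gap for probing, the range in which (1) fails, and tight bounds with deletions or sliding windows.

## A Analysis Background

**Fact A.1 (Hoeffding, Chernoff).** Consider the average of $m$ independent variables, each confined to an interval of length $\ell$. It exceeds its mean by $t$ or more with probability at most $e^{-2mt^2/\ell^2}$, and likewise for the lower tail. A binomial variable of mean $\mu$ is at most $\mu/4$ with probability at most $e^{-9\mu/32}$.

**Fact A.2 (Misra–Gries [17]).** A summary with $c$ counters increments an arriving item's counter, first admitting the item if it is absent and a counter is free. If the item is absent and no counter is free, the summary drops it, decrements all counters and evicts the zeros.

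On $\ell$ items there are at most $\ell/(c+1)$ decrement steps, and each cancels at most one occurrence of any given item. So an item occurring more than $\ell/(c+1)$ times is held at the end, and at most $\ell/(c+1)$ of its occurrences precede its last admission. With a hash table, updates take constant expected amortized time.

We measure entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ in nats. For independent $X_j$ we have $\sum_jI(X_j;U)\le H(U)$. A nonempty string of expected length $S$ has entropy at most $2S$, because following each bit with a continuation flag gives a prefix-free code.

**Fact A.3.** If an event has probability at least $1-2\delta$ under $P$ and at most $2\delta$ under $Q$, then $\mathrm{KL}(P\Vert Q)\ge L/3$.

Indeed, data processing and $\delta\le1/10$ give
$$\mathrm{KL}(P\Vert Q)\ge(1-4\delta)\ln\frac{1-2\delta}{2\delta}\ge0.6\,(L-\ln2.5)\ge L/3.$$

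Say that a pair $(W,D)$ *contracts by $\lambda$* if $I(D;U)\le\lambda I(W;U)$ for every Markov chain $U-W-D$.

**Fact A.4.** (a) If $W$ is a uniform bit and $D$ is $W$ flipped with probability $(1-\rho)/2$, then $(W,D)$ contracts by $\rho^2$ ([2]; see also [10, Lemma 1]).

(b) If independent pairs $(W_i,D_i)$ each contract by $\lambda$, then so does the pair of vectors $(W,D)$.

Part (b) is the standard calculation
$$I(D;U)=\sum_iI(D_i;U,D_{<i})\le\sum_iI(D_i;U,W_{<i})\le\lambda\sum_iI(W_i;U,W_{<i})=\lambda I(W;U).$$

For time bounds, we assume that a geometric random variable can be read from an ideal hash function in constant time. By skipping over gaps, a random subset of $[m]$ of density $p$ can then be listed in expected time $O(1+mp)$.

## B Shared-Bitmap Algorithm: Analysis

**Theorem B.1.** *The shared-bitmap algorithm solves the problem in the flow model, and hence in the packet model, with $O(K\log n+KL/\varepsilon^2)$ bits in the worst case. Under (1), its expected amortized time per packet is $O(1)$.*

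*Proof.* **Overhead.** The table has $mw$ bits. The summary takes $O(w\log(nmw))=O(K\log n+Km)$ bits. A packet touches $mp\le m/k$ rows in expectation, which is $O(1)$ under (1). Only sources that occur in the stream enter the summary.

**Accuracy.** Fix a source $s$. In row $i$, define indicators of three events:

- $A_i$: no pair of $s$ is sampled;
- $B_i$: no other source with a sampled pair has column $g_i(s)$;
- $C_i$: no other source with a sampled pair has column $g_i(s)+1$.

By symmetry, $B_i$ and $C_i$ have a common mean $q$. A union bound gives $q\ge1-Np/w\ge4/5$. Also $A_i$ is independent of $B_i$.

Put $V_i=A_iB_i-\theta C_i$. These variables are independent and lie in $[-1,1]$, and
$$Z(s)-\theta Z'(s)=\sum_iV_i,\qquad \mathbb E V_i=q\big((1-p)^{\deg(s)}-\theta\big).$$
Since $(1-p)^k\ge1/4$,
$$(1-p)^{k/b}-(1-p)^k=(1-p)^k\big((1-p)^{-\varepsilon k}-1\big)\ge\varepsilon kp/4\ge\varepsilon/8.$$
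Thus $\mathbb EV_i\ge\varepsilon/20$ if $s$ is light, and $\mathbb EV_i\le-\varepsilon/20$ if $s$ is heavy. In either case, Fact A.1 gives
$$\Pr[\text{the comparison of }Z(s)\text{ with }\theta Z'(s)\text{ errs}]\le e^{-m\varepsilon^2/800}\le\delta/2.\tag{2}$$

*False positives.* These are bounded by (2).

*False negatives.* Let $s$ be heavy. Call row $i$ *private* if $U_i=(1-A_i)B_i$ equals 1. This has probability at least $\frac45(1-e^{-1/2})>0.3$. So at least $m/4$ rows are private, except with probability $e^{-m/200}\le\delta/2$.

Each private row inserts $s$ into the summary. There are at most $mw$ insertions in all, and $m/4>mw/(4w+1)$. By Fact A.2, the summary holds $s$ at the end. Adding the error in (2) completes the proof. ∎

## C Staged and Probing Algorithms: Analysis

Both proofs use the same two estimates. A set of at most $u$ destinations marks a given position with probability at most $1/4$. A set of $8u$ destinations marks it with probability at least $1-e^{-2}>3/4$. Different positions are marked independently.

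**Lemma C.1.** *Let $b\ge64$, and fix the input sequence of the tester of Section 3.2. If it contains at most $u$ distinct destinations, the tester accepts with probability at most $\delta/2$. If it contains at least $k/4$, the tester accepts with probability at least $1-\delta/2$.*

*Proof.* *False positives.* Acceptance requires the input to mark at least half of the $\tau r$ positions. By Fact A.1, this has probability at most $e^{-\tau r/8}\le\delta/2$.

*False negatives.* Since $16u\tau\le k/4$, a prefix of the input splits into $2\tau$ consecutive chunks, each containing $8u$ first occurrences. Call a chunk *wasted* if the tester has not accepted before it and no stage finishes during it.

Condition on the marks of all destinations that occur before a given chunk. These determine the current stage $t$. The marks of the chunk's $8u$ new destinations remain independent. They cover at least half of the positions of stage $t$, except with probability $e^{-r/8}$. If they do, stage $t$ finishes within the chunk. So the chunk is wasted with conditional probability at most $e^{-r/8}$.

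If the tester does not accept, at least $\tau$ chunks are wasted. As $r\ge23$, this has probability at most
$$2^{2\tau}e^{-r\tau/8}\le e^{-r\tau/16}\le\delta/2.\qquad∎$$

**Theorem C.2.** *In the packet model, the problem can be solved with $O(K\log n+KL/(b\varepsilon^2))$ bits in the worst case. Under (1), the expected amortized time per packet is $O(1)$.*

*Proof.* For $b<64$, apply Theorem B.1. Otherwise use the staged algorithm. Its summary is deterministic, so every tester has a fixed input.

The final tester of a light source sees at most $u$ distinct destinations. By Fact A.2, a heavy source is held at the end, and fewer than $k/2$ of its packets precede its last admission. Its final tester therefore sees more than $k/2$ distinct destinations. Lemma C.1 gives correctness.

Each of the $O(K)$ entries takes $O(\log n+r)=O(\log n+L/b)$ bits. A packet touches $r/(4u)=O(1+L/k)$ bits in expectation. Each tester keeps a count of its set bits. Standard lazy array initialization clears a tester in constant time, at a constant-factor cost in memory. ∎

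**Theorem C.3.** *For $b\ge16$, the probing algorithm solves the problem in the packet model. With probability at least $1-\delta/2$, it reports no light source at all. At every time, its expected memory is $O((1+KL/b)\log(n/\delta)+h\log n)$ bits.*

*Proof.* *False positives.* A light source can be reported only if its destinations together mark at least half of the $r'$ positions. This has probability at most $e^{-r'/8}\le\delta/(2n)$. Sum over the sources.

*False negatives.* Let $s$ be heavy. Call a packet of $s$ *new* if its pair has not occurred before. Call a new packet *early* if at least $8u$ new packets of $s$ lie at or after it in its epoch.

Each epoch has fewer than $8u$ new packets of $s$ that are not early. There are at most $b/16$ epochs, so these number at most $k/2$ in total. Hence at least $k/2$ packets are early.

The coin succeeds on some early packet except with probability $(1-\pi)^{k/2}\le\delta/2$. Fix coins for which it does. One probe of $s$ then receives $8u$ distinct destinations. It accepts except with probability $e^{-r'/8}\le\delta/2$.

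*Overhead.* The expected number of open probes is at most $\pi$ times the epoch length, which is $O(1+KL/b)$. Each takes $O(\log(n/\delta))$ bits. The expected size of the output set is at most $h+1$. ∎

## D Proofs of the Lower Bounds

**Theorem D.1.** *Under the assumptions of Theorem 2.1, every correct algorithm has the following expected memory after some stream of the stated kind.*

1. *In either model, for each integer $1\le h\le K/2$: $\Omega(h\log n)$ bits, with $h$ sources that are not light.*
2. *In either model, if $\varepsilon\le1/12$: $\Omega(KL/\varepsilon^2)$ bits, with all sources light.*
3. *In the packet model: $\Omega(KL/b)$ bits, with all sources light.*
4. *In the flow model: $\Omega(KL)$ bits, with all degrees at most one.*

For the lower bounds of Theorem 2.1, take part 1 with $h=\lfloor K/2\rfloor$. Combine it with part 2 if $\varepsilon\le1/12$, and with parts 3 and 4 otherwise.

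Below, $R$ denotes the hash functions, and $S$ bounds the expected memory on streams of the stated kind. Any state $\sigma$ reached on a random stream of that kind has $H(\sigma\mid R)\le2S$.

### D.1 Naming the heavy sources

*Proof of part 1.* Take $h$ disjoint blocks of $\lfloor n/h\rfloor$ addresses. Choose a uniform source $X_j$ independently from each block, and let it contact $k+1$ destinations. This uses at most $N$ packets.

With probability at least $1-2\delta\ge0.8$, the output meets block $j$ exactly in $X_j$. For the final state $\sigma$, Fano's inequality gives
$$2S\ge\sum_jI(X_j;\sigma\mid R)\ge h\big(0.8\ln\lfloor n/h\rfloor-\ln2\big).$$
This is $\Omega(h\log n)$, since $n/h\ge2\sqrt n\ge132$. ∎

### D.2 Small gaps

*Proof of part 2.* Put $J=\lfloor K\rfloor-1$, $a=\lceil\frac23(1+\varepsilon)k\rceil$ and $\rho=12\varepsilon$. By (1), $k\ge144$ and $\varepsilon k\ge12$. In particular, $a\le(1-\varepsilon)k$.

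Choose independent uniform vectors $X_1,\dots,X_J\in\{0,1\}^a$. Each source $j$ contacts the destinations $(i,X_{j,i})$ for $i\in[a]$. All sources are light at this point. Let $\sigma$ be the resulting state.

Now fix $j$, and let that source also contact $(i,Y_i)$ for $i\in[a]$. The stream has at most $N$ packets, and $\deg(j)$ is $a$ plus the Hamming distance between $X_j$ and $Y$. Consider two distributions.

- Under $Q_j$, the vector $Y$ is uniform and independent of everything else. The mean degree is $3a/2\ge k+\varepsilon k$.
- Under $P_j$, it is $X_j$ with each bit flipped independently with probability $(1-\rho)/2$. The mean degree is $3a/2-6\varepsilon a\le k-2\varepsilon k$.

By Fact A.1, the degree exceeds $k$ under $Q_j$ and is at most $k-\varepsilon k=k/b$ under $P_j$, each except with probability $e^{-2\varepsilon^2k}\le\delta$. So Fact A.3 applies to the event that $j$ is not reported.

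The output is generated from $(R,\sigma,Y)$. The relative entropy between the two laws of this triple is $I(Y;\sigma\mid R)$, computed under $P_j$. With Fact A.4,
$$L/3\le I(Y;\sigma\mid R)\le\rho^2I(X_j;\sigma\mid R).$$
Summing over $j$ gives $JL/3\le288\,\varepsilon^2S$. ∎

### D.3 Repeated rounds

In the next lemma, $A$ and $B$ stand for the memory before and after one round.

**Lemma D.2.** *Let $X,E\in\{0,1\}^M$ be independent and uniform. Put $Y_i=X_i$ if $E_i=1$, and $Y_i=\bot$ otherwise. Generate a discrete variable $A$ from $X$, and then a discrete variable $B$ from $(A,Y)$, each with fresh randomness.*

*For $G\subseteq[M]$, generate $B^G$ by the same rule as $B$, after replacing each entry $Y_i\ne\bot$ with $i\in G$ by a fresh uniform bit. Then for disjoint sets $G_1,\dots,G_J$,*
$$\sum_j\mathrm{KL}\big((X,A,B)\,\Vert\,(X,A,B^{G_j})\big)\le96\,H(A,B).$$

*Proof.* Write $\Pi=(A,B)$ and $W_i=(X_i,E_i)$. According to an independent fair coin, let $D_i$ be either $(0,X_i)$ or $(1,Y_i)$. Given $D_i$, the variables $X_i$ and $Y_i$ are independent, because one of them is fixed. The subscript $-G$ denotes the coordinates outside $G$.

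*Step 1: $(W_i,D_i)$ contracts by $95/96$.* For $f\ge0$, write $\mathrm{Ent}(f)=\mathbb E[f\ln(f/\mathbb Ef)]$. We have $\mathrm{Ent}(f)\ge\mathrm{Var}(\sqrt f)$. To see this, normalize to $\mathbb Ef=1$; Jensen's inequality then gives
$$\mathrm{Ent}(f)\ge-2\ln\mathbb E\sqrt f\ge1-(\mathbb E\sqrt f)^2.$$

Let $U-W_i-D_i$ be a Markov chain. For a value of $U$, let $f$ be the conditional density of $W_i$ relative to the uniform law on its four values. Averaging $\mathrm{Ent}(f)$ over $U$ gives $I(W_i;U)$. Averaging $\sum_z\Pr[D_i=z]\,\mathrm{Ent}(f\mid D_i=z)$ gives $I(W_i;U\mid D_i)$.

Put $\Delta=\sqrt{\max f}-\sqrt{\min f}$. The four values of $f$ sum to 4, so $(\sqrt{\max f}+\sqrt{\min f})^2\le8$. Using $\ln x\le x-1$,
$$\mathrm{Ent}(f)\le\mathrm{Var}(f)\le\tfrac14(\max f-\min f)^2\le2\Delta^2.$$

Arrange the values of $W_i$ along the path $(0,1),(0,0),(1,0),(1,1)$. For each of its three edges, some value of $D_i$ has probability $1/4$ and leaves $W_i$ uniform on that edge. By Cauchy–Schwarz,
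$$\sum_z\Pr[D_i=z]\,\mathrm{Ent}(f\mid D_i=z)\ge\frac1{16}\sum_{\text{edges }vv'}\Big(\sqrt{f(v)}-\sqrt{f(v')}\Big)^2\ge\frac{\Delta^2}{48}.$$
Thus $I(W_i;U\mid D_i)\ge I(W_i;U)/96$. The claim follows from $I(W_i;U)=I(D_i;U)+I(W_i;U\mid D_i)$.

*Step 2: summing over the sets.* The variable $D_{-G}$ is independent of $(W_G,D_G)$. Given its value, $\Pi-W_G-D_G$ is a Markov chain. Step 1 and Fact A.4(b) give
$$I(W_G;\Pi\mid D)=I(W_G;\Pi\mid D_{-G})-I(D_G;\Pi\mid D_{-G})\ge\tfrac1{96}I(W_G;\Pi\mid D_{-G}).$$
The $W_i$ are independent given $D$. Therefore
$$\sum_jI(X_{G_j};\Pi\mid D_{-G_j})\le96\sum_jI(W_{G_j};\Pi\mid D)\le96\,H(\Pi).\tag{3}$$

*Step 3: bounding each relative entropy.* Condition on $D_{-G}=z$. Then $Y_{-G}$ is independent of $(X,A,E_G)$. Hence, for fixed $z,\alpha,\beta$, the probability
$$\Pr[B=\beta\mid D_{-G}=z,\ X=x,\ A=\alpha]$$
is a function $\psi(x_G)$ of $x_G$ alone. The rule that generates $B$ defines $\psi$ at every $x_G$. The corresponding probability for $B^G$ is the uniform average $\bar\psi$ of $\psi$.

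Adjoining $D_{-G}$ to both triples cannot decrease their relative entropy. So
$$\mathrm{KL}\big((X,A,B)\Vert(X,A,B^G)\big)\le\mathbb E\ln\big(\psi(X_G)/\bar\psi\big).$$

Let $\mu$ be uniform on $\{0,1\}^G$, and let $\nu$ be the law of $X_G$ given $(z,\alpha,\beta)$. Since $\mu\psi/\bar\psi$ is a probability distribution,
$$\mathbb E_\nu\ln(\psi/\bar\psi)=\mathrm{KL}(\nu\Vert\mu)-\mathrm{KL}(\nu\Vert\mu\psi/\bar\psi)\le\mathrm{KL}(\nu\Vert\mu).$$
The average of the last quantity over $(z,\alpha,\beta)$ is $I(X_G;\Pi\mid D_{-G})$. Now apply (3). ∎

*Proof of parts 3 and 4.* Use $J$ sources with $a$ *slots* each, and $T$ rounds, as follows.

| Model | $a$ | $T$ | $J$ |
|---|---|---|---|
| Packet | $u$ | $\lceil32k/u\rceil$ | $\lfloor K/33\rfloor$ |
| Flow | $1$ | $32k$ | $N-32k$ |

In both cases $32k\le aT\le33k$. Destinations are pairs in $[a]\times[2T]$, of which there are at most $66k\le n$. Each slot $(j,i)$ has an independent uniform hidden value $X_{j,i}\in[2T]$.

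Under $P$, in every round each slot is independently *active* with probability $1/2$. In a fixed order, each active slot $(j,i)$ emits the packet $(j,(i,X_{j,i}))$. All degrees are at most $a$, so these streams and their prefixes are of the stated kind.

The distribution $Q_j$ differs only at source $j$. Each time one of its slots is active, with probability $1/2$ it emits a fresh uniform value from $[2T]\setminus\{X_{j,i}\}$ in place of $X_{j,i}$.

All these streams are allowed. In the packet model they have at most $JaT\le N$ packets. In the flow model they have at most $J+T=N$ distinct pairs.

*The evidence required.* Under $Q_j$, whatever the past, each slot of $j$ produces a new destination in each round with probability at least $\frac14\cdot\frac T{2T-1}\ge\frac18$. Thus $\deg(j)$ dominates a binomial variable of mean at least $4k$. By Fact A.1 and (1), it exceeds $k$ except with probability $e^{-k}\le\delta$.

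Let $\sigma_t$ be the state after round $t$. Regard $P$ and $Q_j$ as laws of $(R,X,\sigma_0,\dots,\sigma_T)$. Fact A.3 and data processing give
$$\mathrm{KL}(P\Vert Q_j)\ge L/3\quad\text{for every }j.\tag{4}$$

*The evidence available.* Under either law, the states form a Markov chain given $(R,X)$. By the chain rule,
$$\mathrm{KL}(P\Vert Q_j)=\sum_{t=1}^T\mathbb E_P\,\mathrm{KL}\big(P(\sigma_t\mid R,X,\sigma_{t-1})\,\Vert\,Q_j(\sigma_t\mid R,X,\sigma_{t-1})\big).$$

Fix $t$. For every slot, draw a fresh uniform value different from its hidden value. Let $\Gamma$ record, for each slot, the *unordered* pair of these two values.

The round-$t$ transition under $Q_j$ is an average over $\Gamma$ of transitions in which each active slot of $j$ emits a uniform member of its pair. The transition under $P$ does not depend on $\Gamma$. By convexity, conditioning on $\Gamma$ can only increase the $t$-th term.

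Given $(R,\Gamma)$, the vector $X$ is uniform on a product of two-element sets. Lemma D.2 therefore applies with $A=\sigma_{t-1}$, $B=\sigma_t$, and $G_j$ the slots of source $j$. Summed over $j$, the $t$-th terms are at most
$$96\,H_P(\sigma_{t-1},\sigma_t\mid R,\Gamma)\le384\,S.$$

With (4), we obtain $JL/3\le384\,ST$. In the packet model, $J\ge K/66$ and $T\le66b$, so $S=\Omega(KL/b)$. In the flow model, $J\ge N/2$ and $T=32k$, so $S=\Omega(KL)$. ∎

## E Proofs of the Extensions

**Theorem E.1.** *The memory bound of Theorem B.1 can be attained without ideal hash functions, counting all stored random bits.*

*Proof.* We use two published results.

- Lu [16] gives an explicit generator with seed length $O(\log D+\log^{3/2}(1/\eta))$ for strings whose length and alphabet size are at most $D$. It approximates the uniform probability of every product set within $\eta$.
- Consider a walk of length $t$ from a uniform vertex of an explicit constant-degree expander. It spends at least $0.9t$ steps in any fixed set of density at least $0.99$, except with probability $2e^{-\Omega(t)}$ [9].

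Take $1/p$ and $w$ to be powers of two, and let $c$ be a large absolute constant. A *block* consists of $m_0=\lceil c/\varepsilon^2\rceil$ rows. Generate its sampling decisions (one symbol in $[1/p]$ per row and pair) and its columns with two independent copies of Lu's generator. Set $\eta'=\varepsilon^2/c$ and $\eta=\eta'/(w^2+1)$. The seeds take $O(\log n+K+\varepsilon^{-2})$ bits.

Fix a heavy or light source $s$. Consider any product of the indicators $A_i,B_i,C_i$ of Appendix B that involves at most two rows. For fixed columns, it defines a product set of sampling symbols. For fixed sampling symbols, it defines a disjoint union of at most $w^2$ product sets of columns, one for each choice of the columns of $s$ in those rows. Replacing the two random inputs in turn changes its expectation by at most $\eta'$.

It follows that the means of $V_i$ and $U_i$ change by at most $2\eta'$. Their covariances between distinct rows are at most $8\eta'$. Each block average thus has variance at most $1/m_0+8\eta'\le9\varepsilon^2/c$.

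For large $c$, Chebyshev's inequality shows that with probability at least $0.99$ the block's comparison is correct and, if $s$ is heavy, at least $0.28m_0$ of its rows are private.

Choose the seeds of $t=O(L)$ blocks by an expander walk, which takes $O(L)$ further bits. Let all blocks share one summary with $4w$ counters, stored as a sorted array. Decide each candidate by a majority of the blocks.

Except with probability $\delta$, at least $0.9t$ blocks behave as above. The majority is then correct. If $s$ is heavy, more than a quarter of all rows are private, so the summary holds $s$. ∎

**Theorem E.2.** *Let $0<\phi\le1$, and let $F\ge1$ be the unknown number of distinct pairs. With ideal hashing, a mergeable sketch of $O(\phi^{-1}(\log n+L/\varepsilon^2))$ bits in the worst case solves the problem with thresholds $\phi F$ and $\phi F/b$.*

*Proof.* Keep all distinct pairs for as long as there are at most $4/\phi$ of them. This handles $F\le4/\phi$, so assume $F>4/\phi$.

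Also keep Karayel's mergeable sketch [13], with independent randomness. In $O(\varepsilon^{-2}L+\log n)$ bits it gives $\hat F\in(1\pm\varepsilon/4)F$, except with probability $\delta/4$. Fix such an estimate and put $k'=\phi\hat F/(1+\varepsilon/4)$. Then
$$2<\tfrac35\phi F\le k'\le\phi F,\qquad \phi F/b\le(1-\varepsilon/2)k'.$$

Keep two tables of width $w=\lceil9/\phi\rceil\ge5F/k'$, with
$$m_1=\lceil3200\,\varepsilon^{-2}\ln(8/\delta)\rceil\quad\text{and}\quad m_2=\lceil3200\ln(8n/\delta)\rceil$$
rows. In each row, each pair receives an independent level $\ell\ge0$ with $\Pr[\ell\ge j]=2^{-j}$, capped at $\lceil2\log_2n\rceil+1$. The value $v$ of a cell is the largest level of a pair whose source is assigned to it, or $-1$ if there is none.

Choose $\lambda^*$ so that $p=2^{-\lambda^*}\in[\frac1{2k'},\frac1{k'}]$. The indicators of $v\ge\lambda^*$ form bitmaps as in Section 3.1. Test every address with threshold $k'$, using relative gap $\varepsilon/2$ in the first table and $1/2$ in the second. Report the addresses that pass both tests.

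The first inequality in (2) does not require an integer threshold. It shows that the first test errs on a given heavy or light source with probability at most $\delta/8$. The second is correct on all heavy and all absent sources at once, except with probability $\delta/8$.

It remains to store a table with $m$ rows compactly. Keep the least $\lambda\ge0$ for which the cell offsets $(v-\lambda+1)_+$ sum to at most $2mw$, and write the offsets in unary. This takes $O(mw+\log n)$ bits. Cell values and $\lambda$ can only grow as pairs are added. So the representation supports updates and merging: move to the larger base, take cellwise maxima, and raise the base as needed.

The required bitmap is available if $\lambda\le\lambda^*$. Summing a geometric series gives $\mathbb E(3/2)^{(\ell-\lambda^*+1)_+}\le1+2p$. The sum of the offsets at base $\lambda^*$ is at most the sum of the $mF$ independent terms $(\ell-\lambda^*+1)_+$. Since $pF\le w/5$, Markov's inequality gives
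$$\Pr[\lambda>\lambda^*]\le e^{2pmF}(2/3)^{2mw}\le e^{-0.4mw}\le\delta/8.$$
The failure probabilities of the estimate, the two tests and the two representations sum to less than $\delta$. ∎
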